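# One-Message Secure Computation of Randomized Functions: The Worst-Case Trade-off Between Rate and Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice sends one message to Bob, who must then sample a randomized function of their two inputs. The users have private randomness only. Data and Prabhakaran found the optimal rate when Bob may learn nothing beyond his input and output, and when he may learn anything. We ask how far the first rate can be lowered if Bob may learn $L$ further nats per instance.

We take the worst case over all securely computable functions in which Alice's input has $k$ values, the other alphabets being arbitrary finite sets. For every integer $m\ge1$, the worst-case optimum of rate $+\,(m-1)\times$ leakage is exactly the logarithm of Shtarkov's sum for $m$ samples from a $k$-ary alphabet. This determines the worst-case rate at leakage $L>0$ to within an additive $L$. Uniformly in $k$ and $L$, that rate is $(k-1)\phi+O(1+L)$, where $L=-\ln(1-e^{-\phi})-e^{-\phi}$. In particular, it remains exponential in the length of Alice's input even if any fixed fraction (less than one) of that length may leak.

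If the function is securely computable and Bob's input leaves at most $d$ candidates for Alice's, then rate $O(d\ln\ln d)$ suffices at any fixed $L>0$, whatever the alphabets. This is optimal up to the factor $\ln\ln d$.

## I. Introduction

In secure computation, two users evaluate a function of their inputs while revealing no more than the output does. Information-theoretic security is possible only for some functions. Kushilevitz [2] and Beaver [3] identified the deterministic ones, and Kilian [4] treated randomized functions whose output goes to one user. Optimal rates for randomized functions were obtained by Data [5] and by Data and Prabhakaran [1], and for interactive protocols by Data, Kurri, Ravi and Prabhakaran [6].

In the model of [1], Alice holds $X$, Bob holds $Y$, and Bob produces $Z$ after one message from Alice. That paper gives the optimal rate $R_S$ with privacy against Bob and the optimal rate $R_{NS}$ without privacy. The two behave very differently. Always $R_{NS}\le\ln|\mathcal X|$, whereas $R_S$ can be arbitrarily large even for binary $X$. Since the formula for $R_S$ is exact, the rate can be improved within this model only by relaxing the requirements. One may hope that a small leakage removes most of the difference.

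We determine how much it removes in the worst case, over securely computable functions with $|\mathcal X|=k$. For each integer $m\ge1$ we find the exact worst-case optimum of $R+(m-1)L$, where $R$ is the rate and $L$ the leakage. It equals Shtarkov's minimax regret [7] for compressing $m$ symbols from a $k$-ary memoryless source. This yields a closed form for the worst-case rate, with additive error $O(1+L)$.

Thus any positive leakage bounds the rate independently of $\mathcal Y$ and $\mathcal Z$, but the bound grows linearly in $k$. For example, there is a function of a $b$-bit input whose output reveals one bit about that input, and which needs $2^{b-\ell-1}$ bits per instance if $\ell\le b-2$ further bits may leak. Without privacy, $b$ bits suffice. Such functions necessarily have long outputs, and the lower bounds fail if common randomness is free (Remark 2).

The closest earlier results concern *channel upgrading*, which amounts to block length one, exact correctness and constant $Y$.

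- Ordentlich and Tal [8] showed that $N$ messages suffice for leakage $128(k-1)\lfloor N^{1/(k-1)}\rfloor^{-2}$. At constant leakage this gives rate $O(k\ln k)$.
- Kartowsky and Tal [9] proved that the power of $N$ is optimal. Their constant tends to zero as $k$ grows, so their bound says nothing at constant leakage and large $k$. It also concerns single-letter codes only.

For constant $Y$, the trade-off is also related to Cuff's region for channel synthesis [10], which is expressed as an optimization for each given channel (Remark 3). Hubáček and Wichs [11] studied the dependence of communication on output length in computationally secure evaluation.

Our protocol hides Alice's input among $m-1$ samples from a posterior distribution, and compresses the result by soft covering [12], [10]. Replacing a posterior by an empirical distribution is a known device in signaling problems; see Cheng et al. [13]. Our converse adapts the dual bound of rate-distortion theory [14], and its hard instances are built from Landau's stable law [15], [16]. The closed form uses the generating function of Shtarkov's sums, as in [17], [18], [19].

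Section II states the results, and Sections III–V prove them. The appendices contain the standard facts we use, a coding lemma and one calculation.

**Notation.** Logarithms are natural. We write $\|\cdot\|$ for total variation distance, $D(\cdot\|\cdot)$ for relative entropy, $h$ for binary entropy, and $\Delta_k$ for the set of p.m.f.'s on $[k]=\{1,\dots,k\}$. We set $0^0=1$.

## II. Problem Definition and Statements of Results

A *problem* is a pair $f=(p_{XY},p_{Z|XY})$ on finite alphabets. Alice and Bob observe $X^n$ and $Y^n$, with $(X_i,Y_i)$ i.i.d. according to $p_{XY}$. A code consists of a finite message set $\mathcal M$, an encoder $p_{M|X^n}$ and a decoder $p_{\hat Z^n|MY^n}$.

**Definition 1.** A pair $(R,L)$ is *achievable* if for every $\epsilon>0$ there is a code, of some block length $n$, with $\ln|\mathcal M|\le n(R+\epsilon)$ and

$$\|p_{X^nY^n\hat Z^n}-p_{XYZ}^{\otimes n}\|\le\epsilon,\qquad I(M;X^n|Y^n,\hat Z^n)\le n(L+\epsilon).\tag{1}$$

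Let $R_f(L)$ be the infimum of the rates $R$ for which $(R,L)$ is achievable.

Thus $R_f(0)=R_S$, and $R_f(L)=R_{NS}$ for $L\ge\ln|\mathcal X|$. We call $f$ *securely computable* if $R_f(0)<\infty$. By [1, Lemma 1 and Theorem 1], this holds if and only if some finite-valued $U$ satisfies

$$U-X-Y,\qquad Z-(U,Y)-X,\qquad U-(Y,Z)-X,\tag{2}$$

and in that case

$$R_f(0)=\min_{U\text{ satisfying (2)}}I(Z;U|Y)\le\ln|\mathcal Z|.\tag{3}$$

### A. Input Alphabet of a Given Size

Let $\mathcal F_k$ be the class of securely computable problems with $\mathcal X=[k]$. We do not assume that $p_{XY}$ has full support. Shtarkov's sum is

$$S_k(m)=\sum_{j_1+\dots+j_k=m}\frac{m!}{j_1!\cdots j_k!}\prod_{x=1}^k\Big(\frac{j_x}{m}\Big)^{j_x}.$$

**Theorem 1.** *For all integers $k\ge2$ and $m\ge1$,*

$$\sup_{f\in\mathcal F_k}\ \inf_{L\ge0}\ \big\{R_f(L)+(m-1)L\big\}=\ln S_k(m).$$

*The supremum is approached by problems in which $X$ is uniform and $Y$ is constant.*

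For $L>0$ define

$$R_k^*(L)=\sup_{f\in\mathcal F_k}R_f(L),\qquad \Phi_k(L)=\max_{m\ge1}\{\ln S_k(m)-(m-1)L\}.$$

Each term of $S_k(m)$ is at most one, so $S_k(m)\le(m+1)^k$ and the maximum exists. Let $\phi(L)$ be the unique $\phi>0$ with

$$L=\ln\frac1{1-e^{-\phi}}-e^{-\phi}=\sum_{j\ge2}\frac{e^{-j\phi}}{j}.\tag{4}$$

**Theorem 2.** *For all $k\ge2$ and $L>0$,*

$$\Phi_k(L)\le R_k^*(L)\le\Phi_k(L)+L,\tag{5}$$

*and*

$$(k-1)\phi(L)-3\ \le\ R_k^*(L)\ \le\ (k-1)\phi(L)+3L+1.\tag{6}$$

*The lower bounds hold already for problems with $X$ uniform and $Y$ constant.*

**Remark 1.** By (4), $\phi(L)=\frac12\ln\frac1{2L}+o(1)$ as $L\to0$. Also $\phi(L)\ge e^{-1-L}$ for all $L$, and the ratio of the two sides tends to one as $L\to\infty$. So for fixed $0<\alpha<1$ and $k\to\infty$,

$$R_k^*(\alpha\ln k)=(1+o(1))\,k^{1-\alpha}/e.$$

**Remark 2.** Besides (1), the converse uses only $H(M)\le n(R+\epsilon)$ and the chain $X^n-M-\hat Z^n$. When $Y$ is constant, this chain also holds if $M$ is the transcript of an interactive protocol together with its common randomness. The lower bounds therefore hold for any number of rounds, provided that common randomness is charged to the rate. If it is free, rate $I(X;Z|Y)\le\ln k$ suffices for securely computable problems [6, Theorem 5].

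**Remark 3.** Let $Y$ be constant. In channel synthesis, the least total rate of communication and common randomness, subject to communication rate at most $I(X;Z)+L$, is [10]

$$\min\{I(X,Z;V):X-V-Z,\ I(X;V|Z)\le L\}.$$

Our proofs, with $U=Z$, show that its supremum over all $p_{XZ}$ with $|\mathcal X|=k$ also satisfies (5) and (6).

An upgraded channel with $N$ outputs is a code of block length one and rate $\ln N$. By (4), $L\ge\frac12e^{-2\phi(L)}$. Hence (6) shows that the worst-case upgrading cost is at least $\frac12(e^3N)^{-2/(k-1)}$. This is the power law of [9], with a constant that does not decay in $k$.

### B. Side Information That Leaves Few Candidates

When Bob's input narrows down Alice's, the number of remaining candidates takes over the role of $k$.

**Theorem 3.** *Let $f$ be securely computable, and suppose that for each $y$ at most $d$ values of $x$ have $p_{XY}(x,y)>0$. Then for $0<L\le1$,*

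$$R_f(L)\le3d\ln\frac{5(1+\ln d)}{L}.$$

This class contains $\mathcal F_d$, so its worst-case rate is at least $(d-1)\phi(L)-3$. For fixed $L$ the two bounds differ by a factor $O(\ln\ln d)$. We do not know whether that factor is necessary.

## III. Proof of Theorem 1

**Achievability:** The following lemma is an application of soft covering. It is proved in Appendix B.

**Lemma 1.** *Let a finite-valued $U$ satisfy (2). Let a finite-valued $V$ be generated from $(U,X)$ with fresh randomness, and suppose that $X-V-U$. Then the pair $\big(I(X,U;V),\,I(X;V|U)\big)$ is achievable.*

Fix $f\in\mathcal F_k$ and a $U$ satisfying (2), and write $\pi_u=p_{X|U}(\cdot|u)$. Put $X^{(1)}=X$, and draw $X^{(2)},\dots,X^{(m)}$ independently from $\pi_U$. Let $V_m\in\Delta_k$ be the empirical distribution of these $m$ symbols. Given $U$ the symbols are i.i.d., so by symmetry

$$\Pr\{X=x\mid V_m=v,U=u\}=v(x).$$

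Hence $X-V_m-U$. By Lemma 1, the pair

$$r_m=I(X,U;V_m),\qquad \ell_m=I(X;V_m|U)=\mathbb E\,D(V_m\|\pi_U)$$

is achievable.

Let $w(v)$ be the term of $S_k(m)$ with $j_x=mv(x)$. The multinomial formula reads

$$p(v|u)=w(v)\,e^{-mD(v\|\pi_u)}.$$

Since $w/S_k(m)$ is a p.m.f.,

$$I(U;V_m)\le\mathbb E\ln\frac{p(V_m|U)}{w(V_m)/S_k(m)}=\ln S_k(m)-m\ell_m.$$

Finally $r_m=I(U;V_m)+\ell_m$, so

$$r_m+(m-1)\ell_m\le\ln S_k(m).\tag{7}$$

This proves the upper bound.

**Converse:** Let $Y$ be constant and $p_Z(z)>0$ for all $z$. Every such problem is securely computable, since $U=Z$ satisfies (2). Write $\pi_z=p_{X|Z}(\cdot|z)$, and for real $m\ge1$ put

$$\kappa_m(f)=\max_{\rho\in\Delta_k}\sum_zp_Z(z)\,e^{-mD(\rho\|\pi_z)}.$$

The maximum exists because $D$ is lower semicontinuous.

**Lemma 2.** *For such a problem, every achievable pair satisfies $R+(m-1)L\ge-\ln\kappa_m(f)$ for every real $m\ge1$.*

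*Proof.* Take a code as in Definition 1. Let $T$ be uniform on $[n]$ and independent of everything else. Put $A=(M,T)$, $\tilde X=X_T$ and $\tilde Z=\hat Z_T$. Then $\tilde X-A-\tilde Z$, and $\|p_{\tilde X\tilde Z}-p_{XZ}\|\le\epsilon$.

Below, $o(1)$ denotes terms that vanish as $\epsilon\to0$, uniformly in $n$. Continuity of entropy (Fact 1 in Appendix A) and subadditivity give

$$R+\epsilon\ge\tfrac1nI(M;X^n,\hat Z^n)\ge H(X,Z)-H(\tilde X|A)-H(\tilde Z|A)-o(1),$$

$$L+\epsilon\ge\tfrac1nI(M;X^n|\hat Z^n)\ge H(X|Z)-H(\tilde X|A)-o(1).$$

Therefore

$$R+(m-1)L\ge H(Z)+mH(X|Z)-\big[H(\tilde Z|A)+mH(\tilde X|A)\big]-o(1).\tag{8}$$

Fix $\eta>0$ and define

$$c(x,z)=-\ln p_Z(z)-m\ln(\pi_z(x)+\eta),\qquad G_\eta(\rho)=\sum_z\exp\Big\{mH(\rho)-\sum_x\rho(x)c(x,z)\Big\}.$$

For any p.m.f. $\sigma$ and positive numbers $t_z$, Jensen's inequality gives $H(\sigma)+\sum_z\sigma(z)\ln t_z\le\ln\sum_zt_z$. Taking for $t_z$ the terms of $G_\eta(\rho)$, we obtain

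$$H(\sigma)+mH(\rho)\le\ln G_\eta(\rho)+\sum_{x,z}\rho(x)\sigma(z)c(x,z).$$

Apply this to the conditional laws $\rho$ of $\tilde X$ and $\sigma$ of $\tilde Z$ given $A=a$, and average over $a$. Since $\tilde X-A-\tilde Z$,

$$H(\tilde Z|A)+mH(\tilde X|A)\le\ln\max G_\eta+\mathbb E\,c(\tilde X,\tilde Z).$$

The function $c$ is bounded, so

$$\mathbb E\,c(\tilde X,\tilde Z)=\mathbb E\,c(X,Z)+o(1)\le H(Z)+mH(X|Z)+o(1).$$

Substituting in (8) and letting $\epsilon\to0$ gives $R+(m-1)L\ge-\ln\max G_\eta$.

As $\eta\downarrow0$, the continuous functions $G_\eta$ decrease pointwise to the function maximized in $\kappa_m(f)$. Let $g=\lim_{\eta\downarrow0}\max G_\eta$. The sets $\{G_\eta\ge g\}$ are nonempty, compact and nested, so they have a common point. Hence $\kappa_m(f)\ge g$, which proves the lemma. ∎

It remains to find problems with $\kappa_m(f)$ close to $1/S_k(m)$. Barron, Roos and Watanabe [20] considered the identity in the next lemma for empirical distributions $\rho$, allowing signed measures. We need a probability measure and all $\rho$. Both come directly from the Laplace transform of Landau's law.

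**Lemma 3.** *For each integer $m\ge1$ there is a permutation-invariant probability measure $\mu$ on $\Delta_k$ such that*

$$\int e^{-mD(\rho\|\pi)}\,\mu(d\pi)=\frac1{S_k(m)}\qquad\text{for every }\rho\in\Delta_k.$$

*Proof.* By Fact 3 there are i.i.d. positive random variables $\xi_1,\dots,\xi_k$ with $\mathbb E\,\xi_x^s=s^s$ for all real $s\ge0$. Put $\Sigma=\sum_x\xi_x$. The multinomial theorem gives $\mathbb E\,\Sigma^m=m^mS_k(m)$.

Let $\mu$ be the law of $(\xi_1,\dots,\xi_k)/\Sigma$ after reweighting by the density $\Sigma^m/\mathbb E\,\Sigma^m$. Since $e^{-mD(\rho\|\pi)}=\prod_x(\pi(x)/\rho(x))^{m\rho(x)}$, the powers of $\Sigma$ cancel, and the integral equals

$$\frac1{\mathbb E\,\Sigma^m}\prod_x\frac{\mathbb E\,\xi_x^{m\rho(x)}}{\rho(x)^{m\rho(x)}}=\frac{m^m}{m^mS_k(m)}.\qquad∎$$

Choose finitely supported probability measures $\mu_j$ converging weakly to $\mu$. By averaging over permutations, we may take them permutation-invariant. Let $f_j$ be the problem in which $\mathcal Z\subset\Delta_k$ is the support of $\mu_j$ and $p_{XZ}(x,z)=\mu_j(z)z(x)$. Then $X$ is uniform and $\pi_z=z$.

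Let $\rho_j$ attain $\kappa_m(f_j)$, and pass to a subsequence along which $\rho_j\to\rho$. The measures $\delta_{\rho_j}\otimes\mu_j$ converge weakly to $\delta_\rho\otimes\mu$. The function $e^{-mD(\cdot\|\cdot)}$ is bounded and jointly upper semicontinuous on $\Delta_k\times\Delta_k$. By the portmanteau theorem and Lemma 3,

$$\limsup_j\kappa_m(f_j)\le1/S_k(m).$$

Together with Lemma 2, this proves Theorem 1. ∎

### A. Two Explicit Functions

For $k=m=2$ we have $S_2(2)=5/2$, and the supremum in Theorem 1 is attained. Let $Z$ be a uniform bit $X$ erased with probability $2/5$. The sum defining $\kappa_2$ equals $\frac3{10}+\frac25\cdot\frac14=\frac25$ at the two point masses $\rho$. At any other $\rho$ only the erasure contributes, and it contributes at most $\frac25$.

Next, let $k$ be even, let $X$ be uniform, and let $Z$ be a uniformly random $(k/2)$-subset of $[k]$ containing $X$. Then $I(X;Z)=\ln2$. If the support of $\rho$ has size $s$, then $Z$ contains it with probability at most $2^{-s}$. Hence

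$$\kappa_m\le\max_{s>0}2^{-s}(2s/k)^m=\Big(\frac{2m}{ek\ln2}\Big)^m.$$

Take $m=\frac{\ln2}2ke^{-L}$, and suppose that this is at least one. Lemma 2 gives $R_f(L)\ge m(1+L)-(m-1)L\ge m$. With $k=2^b$ and $L=\ell\ln2$, this is the bound of $2^{b-\ell-1}$ bits stated in the introduction.

## IV. Proof of Theorem 2

**Achievability:** Fix $f\in\mathcal F_k$ and $L>0$. By (7) and the definition of $\Phi_k$,

$$r_m\le\Phi_k(L)+(m-1)(L-\ell_m)\qquad\text{for all }m\ge1.\tag{9}$$

If $\ell_1\le L$, then $R_f(L)\le r_1\le\Phi_k(L)$.

Otherwise, note that (7) and $S_k(m)\le(m+1)^k$ imply $\ell_m\to0$. So there is an $m$ with $\ell_m>L\ge\ell_{m+1}$. Choose $t\in[0,1]$ with $(1-t)\ell_m+t\ell_{m+1}=L$. Let $J$ equal $m+1$ with probability $t$ and $m$ otherwise, independently of everything else. Apply Lemma 1 to $V=(J,V_J)$. The leakage is $L$, and by (9) the rate is

$$(1-t)r_m+tr_{m+1}\le\Phi_k(L)+t(L-\ell_{m+1})\le\Phi_k(L)+L.$$

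**Converse:** For each $m$, Theorem 1 gives $R_k^*(L)\ge\ln S_k(m)-(m-1)L$, using only problems with $X$ uniform and $Y$ constant. This proves (5).

The bounds (6) follow from (5) and the next lemma, which is proved in Appendix C. ∎

**Lemma 4.** *For $k\ge2$ and $L>0$, we have $-3\le\Phi_k(L)-(k-1)\phi(L)\le2L+1$.*

## V. Proof of Theorem 3

We refine $U$ to a variable $V$ whose likelihoods $p(v|x)$ take few values, up to a factor depending only on $v$. Bob then needs only the likelihoods of his $d$ candidates.

**The refinement.** Discard inputs of probability zero, and fix a $U$ satisfying (2). Put

$$\lambda=1+\ln d,\qquad\delta=L/2,\qquad K=\lceil80(\lambda/L)^3\rceil.$$

When $p(u|x)>0$, define

$$\nu_u(x)=\lceil\delta^{-1}\ln p(u|x)\rceil,\qquad q_u(x)=p(u|x)e^{-\delta\nu_u(x)}\in(e^{-\delta},1].$$

Otherwise put $q_u(x)=0$. Let $V=(U,\Theta,J,A)$, where:

- $\Theta$ is an independent uniform element of $\{0,\dots,K-1\}$;
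- $J=\lfloor(\nu_U(X)+\Theta)/K\rfloor$;
- $A$ is a random set that contains $X$, and contains each other $x$ independently with probability $q_U(x)$.

Let $P_u$ be the law of a set that contains every $x$ independently with probability $q_u(x)$. Then $p(a|u,x)=\mathbf 1\{x\in a\}P_u(a)/q_u(x)$ whenever $p(u|x)>0$. So for each $v=(u,\theta,j,a)$ of positive probability,

$$p(v|x)=\frac{P_u(a)}K\,e^{\delta\nu_u(x)}\quad\text{if }x\in a\text{ and }\lfloor(\nu_u(x)+\theta)/K\rfloor=j,$$

and $p(v|x)=0$ otherwise. Thus $p(v|x)=c(v)g_v(x)$, where $g_v$ takes values in $\{0,1,e^\delta,\dots,e^{(K-1)\delta}\}$.

**Rate and correctness.** Let $W$ list the values $g_V(x)$ for the inputs $x$ with $p_{XY}(x,Y)>0$, padded with zeros to length $d$. It takes at most $(K+1)^d$ values.

We have $V-X-Y$, and $W$ is a function of $(V,Y)$. Also $V-(Y,W)-X$, because $p(x|v,y)\propto p(x|y)g_v(x)$. So $V$ satisfies (2) for the problem $(p_{XY},p_{W|XY})$. By (3), that problem is securely computable at rate at most

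$$d\ln(K+1)\le3d\ln(5\lambda/L).$$

Since $Z-(U,Y)-(X,V)$ and $U$ is part of $V$, we have $p(x|v,y,z)=p(x|v,y)=p(x|w,y)$. Hence $Z-(W,Y)-X$. Bob can therefore compute $\hat W^n$ securely and pass $(\hat W^n,Y^n)$ through $p_{Z|WY}$. This produces $\hat Z^n$ with vanishing error.

**Leakage.** Both $\hat W^n$ and $\hat Z^n$ are generated from $(M,Y^n)$, so

$$I(M;X^n|Y^n,\hat Z^n)=I(M;X^n|Y^n,\hat W^n)+H(X^n|Y^n,\hat Z^n)-H(X^n|Y^n,\hat W^n).$$

By Fact 1, the leakage per instance tends to $H(X|Y,Z)-H(X|Y,W)$. Now $H(X|Y,Z)=H(X|Y,U)$ by (2), and $H(X|Y,W)=H(X|Y,V)$. The leakage is therefore

$$I(X;\Theta,J,A|U,Y)\le H(J|U,Y,\Theta)+\mathbb E\ln\frac{p(A|U,X)}{P_U(A)}\le H(J|U,Y,\Theta)+\frac L2.\tag{10}$$

To bound the entropy term, let $\imath=\ln\big(p(U|X)/p(U|Y)\big)$. Then $\mathbb E\,\imath=I(X;U|Y)\le\ln d$ and $\mathbb E\,e^{-\imath}\le1$. Since $|t|\le t+e^{-t}$ for all real $t$, we get $\mathbb E|\imath|\le\lambda$.

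Let $X'$ be a conditionally independent copy of $X$ given $(U,Y,\Theta)$, and define $J'$ from $X'$ as $J$ was defined from $X$. Averaging over the shift $\Theta$ gives

$$\alpha:=\Pr\{J\ne J'\}\le\frac{\mathbb E|\nu_U(X)-\nu_U(X')|}K\le\frac{2\lambda/\delta+1}K\le\frac{5\lambda}{LK}\le\frac{L^2}{16\lambda^2}.$$

Given $(U,Y,\Theta)$, the variable $J$ is independent of $J'$ and takes at most $d$ values. Fano's inequality and $h(\alpha)\le2\sqrt\alpha$ give

$$H(J|U,Y,\Theta)\le h(\alpha)+\alpha\ln d\le2\lambda\sqrt\alpha\le L/2.$$

By (10), the leakage is at most $L$. ∎

## References

[1] D. Data and V. M. Prabhakaran, "Secure computation of randomized functions: Further results," arXiv:1705.07081, 2017.

[2] E. Kushilevitz, "Privacy and communication complexity," FOCS, 1989.

[3] D. Beaver, "Perfect privacy for two-party protocols," DIMACS Workshop on Distributed Computing and Cryptography, 1989.

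[4] J. Kilian, "More general completeness theorems for secure two-party computation," STOC, 2000.

[5] D. Data, "Secure computation of randomized functions," ISIT, 2016.

[6] D. Data, G. R. Kurri, J. Ravi and V. M. Prabhakaran, "Interactive secure function computation," *IEEE Trans. Inf. Theory*, 2020; arXiv:1812.03838.

[7] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, 1987.

[8] O. Ordentlich and I. Tal, "An upgrading algorithm with optimal power law," arXiv:2004.00869.

[9] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1703.04923.

[10] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[11] P. Hubáček and D. Wichs, "On the communication complexity of secure function evaluation with long output," ITCS, 2015.

[12] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

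[13] Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han and S.-H. Teng, "Mixture selection, mechanism design, and signaling," FOCS, 2015.

[14] T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.

[15] L. Landau, "On the energy loss of fast particles by ionization," *J. Phys. (USSR)*, 1944.

[16] G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*, Chapman & Hall, 1994.

[17] W. Szpankowski and M. J. Weinberger, "Minimax pointwise redundancy for memoryless models over large alphabets," *IEEE Trans. Inf. Theory*, 2012.

[18] T. Mononen and P. Myllymäki, "On the multinomial stochastic complexity and its connection to the birthday problem," Int. Conf. on Information Theory and Statistical Learning, 2008.

[19] X. Yang and A. R. Barron, "Large alphabet compression and predictive distributions through Poissonization and tilting," arXiv:1401.3760.

[20] A. Barron, T. Roos and K. Watanabe, "Bayesian properties of normalized maximum likelihood and its fast computation," arXiv:1401.7116.

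[21] I. M. Gessel, "Lagrange inversion," *J. Combin. Theory Ser. A*, 2016.

## Appendix A. Preliminaries

**Fact 1** (continuity of entropy). If $p$ and $q$ are p.m.f.'s on a finite set $\mathcal A$ and $\|p-q\|\le\epsilon\le\frac12$, then $|H(p)-H(q)|\le\epsilon\ln|\mathcal A|+h(\epsilon)$. This follows from Fano's inequality applied to a maximal coupling.

**Fact 2** (soft covering [12], [10]). Let $p_{VB}$ be a p.m.f. on a finite set, and let $R>I(V;B)$. Draw $\lceil e^{nR}\rceil$ codewords independently from $p_V^{\otimes n}$. Let $Q_{B^n}$ be the output law when a uniformly chosen codeword is sent through $p_{B|V}^{\otimes n}$. Then $\mathbb E\|Q_{B^n}-p_B^{\otimes n}\|\to0$.

**Fact 3** (Landau's law [15], [16, Proposition 1.2.12]). A suitably scaled, totally skewed $1$-stable random variable $G$ satisfies $\mathbb E\,e^{-sG}=e^{s\ln s}$ for all $s\ge0$. Thus $\xi=e^{-G}$ is positive and $\mathbb E\,\xi^s=s^s$.

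**Fact 4** (Lagrange inversion [21]). Let $t(s)$ be the power series with $t=se^t$. On $[0,1/e)$ it converges to the inverse of the map $t\mapsto te^{-t}$, $0\le t<1$. For every power series $F$,

$$[s^m]\,\frac{F(t(s))}{1-t(s)}=[t^m]\,F(t)e^{mt},$$

where $[s^m]$ extracts the coefficient of $s^m$.

## Appendix B. Proof of Lemma 1

By the hypotheses, the joint law factors as

$$p(v)\,p(x|v)\,p(u|v)\,p(y|x)\,p(z|u,y).$$

Fix $R>I(X,U;V)$, and draw $N=\lceil e^{nR}\rceil$ codewords $v^n(j)$ independently from $p_V^{\otimes n}$. Define a law of $(M,X^n,U^n,Y^n,Z^n)$ by

$$Q(j,x^n,u^n,y^n,z^n)=\frac1N\prod_{i=1}^np(x_i,u_i,y_i,z_i|v_i(j)).$$

Under this law,

$$\frac1nH_Q(X^n|M,Y^n)=\frac1{nN}\sum_{j,i}H(X|Y,V=v_i(j)).$$

Apply the law of large numbers to this average, and Fact 2 with $B=(X,U)$. We can then fix a sequence of codebooks with

$$\|Q_{X^nU^nY^nZ^n}-p_{XUYZ}^{\otimes n}\|\to0,\qquad\tfrac1nH_Q(X^n|M,Y^n)\to H(X|Y,V).\tag{11}$$

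In the first limit we used that $(Y^n,Z^n)$ is obtained from $(X^n,U^n)$ through the same channel under both laws.

Alice samples $M$ from $Q_{M|X^n}$, defined arbitrarily where $Q_{X^n}$ vanishes. Bob passes $v^n(M)$ through $p_{U|V}$, and then applies $p_{Z|UY}$ with his input $Y^n$. The resulting law is $Q$ with its $X^n$-marginal replaced by $p_X^{\otimes n}$. By (11), its distance from $Q$ tends to zero, and the code is asymptotically correct.

All alphabets involved have logarithmic size $O(n)$. So Fact 1 and (11) give

$$\tfrac1nI(M;X^n|Y^n,\hat Z^n)=\tfrac1n\big[H(X^n|Y^n,\hat Z^n)-H(X^n|M,Y^n)\big]\to H(X|Y,Z)-H(X|Y,V).$$

By (2), $H(X|Y,Z)=H(X|Y,U)$. By the factorization, $H(X|Y,V)=H(X|Y,U,V)$. The limit is therefore

$$I(X;V|Y,U)\le I(X,Y;V|U)=I(X;V|U).\qquad∎$$

## Appendix C. Proof of Lemma 4

Write $\phi=\phi(L)$ and $\tau=1-e^{-\phi}$. Then (4) says that $L=\tau-1-\ln\tau$, that is, $\tau=t(e^{-1-L})$.

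Fact 4 with $F=1$ gives

$$B(s):=\sum_{j\ge0}\frac{j^js^j}{j!}=\frac1{1-t(s)}.$$

By the definition of Shtarkov's sum, with $S_k(0)=1$,

$$S_k(m)=\frac{m!}{m^m}\,[s^m]B(s)^k.\tag{12}$$

**Upper bound.** Fact 4 with $F(t)=(1-t)^{-(k-1)}$ turns (12) into the known formula (see [18])

$$S_k(m)=\sum_{j=0}^m\binom{j+k-2}{j}\prod_{i=0}^{j-1}\Big(1-\frac im\Big).$$

The function $x\mapsto\ln\frac{1-x}\tau$ is decreasing on $[0,1)$, and is positive exactly for $x<1-\tau$. Hence for $j\le m$,

$$\sum_{i=0}^{j-1}\ln\frac{1-i/m}\tau\le\ln\frac1\tau+m\int_0^{1-\tau}\ln\frac{1-x}\tau\,dx=\ln\frac1\tau+mL.$$

It follows that

$$S_k(m)\le\frac{e^{mL}}\tau\sum_{j\ge0}\binom{j+k-2}j\tau^j=\frac{e^{mL+(k-1)\phi}}\tau.$$

Since $\ln(1/\tau)\le L+1$, we obtain $\Phi_k(L)\le(k-1)\phi+2L+1$.

**Lower bound.** Put $a_j=j^je^{-j}/j!$. Then $a_j\le1$, and $a_j\le(2\pi j)^{-1/2}$ for $j\ge1$. Since $B(e^{-1-L})=e^\phi$, the numbers $a_je^{-jL-\phi}$ form a p.m.f., the tilted law used in [19]. Let $N$ be the sum of $k$ independent variables with this p.m.f. By (12),

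$$S_k(m)e^{-mL}=e^{k\phi}\,\frac{\Pr\{N=m\}}{a_m}.\tag{13}$$

Applying $s\frac d{ds}=\frac t{1-t}\frac d{dt}$ once and twice to $k\ln B$ gives

$$\mathbb EN=\frac{k\tau}{(1-\tau)^2},\qquad\operatorname{Var}N=\frac{k\tau(1+\tau)}{(1-\tau)^4}.$$

Therefore

$$\mathbb E\big(\sqrt N-\sqrt{\mathbb EN}\big)^2\le\frac{\operatorname{Var}N}{\mathbb EN}\le2e^{2\phi}.$$

Let $\{m_0,\dots,m_1\}$ be the set of integers $m\ge0$ with $|\sqrt m-\sqrt{\mathbb EN}|\le2e^\phi$. By Markov's inequality it contains $N$ with probability at least $\frac12$. On the other hand,

$$\sum_{m=m_0}^{m_1}a_m\le1+\int_{m_0}^{m_1}\frac{dx}{\sqrt{2\pi x}}\le1+\sqrt{m_1}-\sqrt{m_0}\le5e^\phi.$$

So some $m$ in this set has $\Pr\{N=m\}/a_m\ge e^{-\phi}/10$. By (13),

$$\ln S_k(m)-mL\ge(k-1)\phi-\ln10.$$

The left side is at most $\Phi_k(L)$. For $m\ge1$ this follows from the definition, and for $m=0$ it holds because $\Phi_k(L)\ge\ln k>0$. Since $\ln10<3$, the lemma follows. ∎
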